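# Tournaments with Linearly Many Minimal τ-Retentive Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartz's Conjecture asserts that the tournament equilibrium set (τ for short) always consists of a single minimal τ-retentive set. It is known to be false, and we study how badly it can fail. For all integers $k_1,\dots,k_m\ge 12$, we construct a tournament whose vertex set is partitioned into minimal τ-retentive sets of sizes $k_1,\dots,k_m$. Hence the largest number of minimal τ-retentive sets in a tournament of size $n$ is $\Theta(n)$. We prove that a tournament with $m\ge 2$ minimal τ-retentive sets has minimum indegree at least $3m$, and that this bound is attained for every $m\ge2$. In particular, a vertex of indegree at most 5 guarantees Schwartz's Conjecture, and a vertex of indegree 6 does not. Finally, given disjoint nonempty vertex sets $M_1,\dots,M_m$ of any tournament, we add $O(m+\sum_i\log|M_i|)$ vertices so that the minimal τ-retentive sets meet the original tournament exactly in $M_1,\dots,M_m$. For $m\ge2$, this number of vertices is optimal in the worst case up to a constant factor.

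## 1. Introduction

When alternatives are compared in pairs by majority and no ties occur, the outcome is a tournament. A tournament need not have an alternative that dominates all others, so a rule is needed to select the winners. Schwartz [9] proposed the *tournament equilibrium set* τ. A nonempty set of alternatives is τ-retentive if, for each of its members, it contains everything that τ selects among the inneighbors of that member. The winners are the members of the minimal τ-retentive sets.

Schwartz conjectured that there is always exactly one minimal τ-retentive set, which would give τ several desirable properties, including monotonicity [7]. Brandt et al. [2] disproved the conjecture. Brandt and Seedig [3] then found a tournament of size 24 with two minimal τ-retentive sets of size 12; see also [1].

In the other direction, Yang [10] showed that two minimal τ-retentive sets of one tournament cannot both be small. In particular, at most one of them has size at most 7. Among the pairs of sizes that are not excluded in [10], all except $(12,12)$ are left open there. Yang also asked which structures are forbidden for two minimal τ-retentive sets of the same tournament. Recently, Dickey and Terzoglou [4, Theorem 5.1] built on Yang's notion of a captain to prove uniqueness whenever some vertex has indegree at most 4.

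This paper shows how far results of these kinds can be extended. The counterexamples above exhibit two disjoint τ-retentive sets, and we know of no published construction with an unbounded number of them.

First, we study the number and the sizes of minimal τ-retentive sets. Every finite list of sizes that are all at least 12 occurs, in a tournament with no further vertices (Theorem 1). This settles all pairs $(x,y)$ with $x,y\ge12$ in [10, Figure 1]. For $n\ge12$, the largest number of minimal τ-retentive sets in a tournament of size $n$ then lies between $\lfloor n/12\rfloor$ and $(n+1)/8$, where the upper bound follows from [10]. Our starting point is the 12-vertex tournament of [3], together with the way two copies of it are joined in [1, 3].

Second, we determine exactly how the indegree limits this number. A tournament with $m\ge2$ minimal τ-retentive sets has minimum indegree at least $3m$, and equality is possible for every $m\ge2$ (Theorems 2 and 3). The case $m=2$ improves the bound of [4] from 4 to 5, and shows that 5 is best possible.

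Finally, we turn to forbidden structures. Disjoint nonempty vertex sets $M_1,\dots,M_m$ of any tournament can be placed in $m$ different minimal τ-retentive sets by adding $O(m+\sum_i\log|M_i|)$ vertices. For $m\ge2$ this is optimal in the worst case up to a constant factor (Theorems 4 and 5). Thus no induced pattern of arcs inside or between minimal τ-retentive sets is forbidden in itself.

## 2. Preliminaries

**Tournament.** A tournament $T=(V(T),\succ)$ has exactly one arc between every two distinct vertices. If $u\succ v$, then $u$ *dominates* $v$. For sets, $X\succ Y$ means that every vertex of $X$ dominates every vertex of $Y$, and we omit braces around single vertices. The inneighbors and outneighbors of $v$ form the sets $N^-(v)$ and $N^+(v)$, and $N^-_U(v)=N^-(v)\cap U$. A *source* is a vertex without inneighbors. The subtournament induced by $U$ is $T[U]$. A tournament is *irreducible* if its vertex set has no partition into nonempty sets $X,Y$ with $X\succ Y$.

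**Tournament Equilibrium Set.** We abbreviate $\tau(T[U])$ to $\tau(U)$ and put $\tau(\emptyset)=\emptyset$. A nonempty set $R\subseteq V(T)$ is *τ-retentive*, or simply *retentive*, if $\tau(N^-(v))\subseteq R$ for all $v\in R$. The set $\tau(T)$ is the union of the inclusion-minimal retentive sets.

**Captains and Unbeaten Sets.** A nonempty set is *beaten* if a single vertex dominates all its members, and *unbeaten* otherwise. Following [10], the source of $T[N^-(v)]$, if it exists, is the *captain* of $v$. A pair is unbeaten exactly when one of its vertices is the captain of the other. The unbeaten pairs are the edges of the domination graph of Fisher et al. [5]. A *tri-captain* of $v$ is a directed triangle in $N^-(v)$ such that no inneighbor of $v$ dominates two of its vertices [10].

The following facts are known.

**Lemma 1.** *Let $T$ be a tournament.*

1. *The set $\tau(T)$ is retentive. A minimal retentive set that meets a retentive set $P$ is contained in $P$.*
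2. *Every retentive set is unbeaten.*
3. *Every minimal retentive set induces an irreducible subtournament.*

*Proof.* Unions and nonempty intersections of retentive sets are retentive, which gives (1). For (2), use induction on $|V(T)|$. If $R$ is retentive, $x\succ R$ and $v\in R$, then $x$ dominates the retentive set $\tau(N^-(v))$ of the smaller tournament $T[N^-(v)]$, a contradiction. Part (3) is due to Mnich, Shrestha and Yang [8]; see [10, Lemma 2]. ∎

In particular, distinct minimal retentive sets are disjoint. We use the next lemma to rule out unwanted ones.

**Lemma 2.** *Let $P$ be a retentive set of $T$. Suppose that $V(T)\setminus P=U_1\cup U_2$, where $U_1\succ U_2$ and each $U_j$ is empty or beaten. Then $\tau(T)\subseteq P$. In particular, if $U\neq\emptyset$ and $U\succ V(T)\setminus U$, then $\tau(T)=\tau(U)$.*

*Proof.* A minimal retentive set that is not contained in $P$ is disjoint from $P$. Being irreducible, it lies in $U_1$ or in $U_2$. Hence it is beaten, contrary to Lemma 1(2).

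For the last statement take $P=U$. Vertices of $U$ have the same inneighbors in $T$ and in $T[U]$, so the same subsets of $U$ are retentive in both. ∎

Thus a source forms the only minimal retentive set, and $\tau(N^-(v))=\{u\}$ if $u$ is the captain of $v$.

## 3. Almost Dominated τ-Retentive Sets

No vertex dominates a whole retentive set. In this section, we examine what happens when a vertex dominates all but a few of its members. The two lemmas below serve both the constructions and the indegree bound.

**Lemma 3.** *Let $R$ be a retentive set of $T$, let $x\in V(T)$, and put $Y=R\setminus N^+(x)$.*

1. *If $|Y|\le4$, then $Y$ is unbeaten.*
2. *If $2\le|Y|\le3$, then $Y$ contains an unbeaten pair.*

*Proof.* By Lemma 1(2), $Y\ne\emptyset$. For $v\in R\setminus Y$, the vertex $x$ lies in $T[N^-(v)]$, and $\tau(N^-(v))\subseteq R$ is retentive in that tournament. Hence

$$\emptyset\ne Y_v:=\tau(N^-(v))\setminus N^+(x)\subseteq Y\cap N^-(v).\tag{$*$}$$

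We prove (1) by induction on $|Y|$, for all $T$, $R$ and $x$ at once. Let $Y=\{y\}$. If $y$ is not a source, choose $v\in\tau(N^-(y))$. Then $v\in R\setminus Y$ and $Y\cap N^-(v)=\emptyset$, contrary to $(*)$.

Now let $2\le|Y|\le4$. Take any partition of $Y$ into two nonempty parts $Z_1,Z_2$ of size at most 2.

**Claim.** There is a part $Z\in\{Z_1,Z_2\}$ such that no $v\in R\setminus Y$ satisfies $v\succ Z$.

Otherwise there are $v_1,v_2\in R\setminus Y$ with $v_1\succ Z_1$ and $v_2\succ Z_2$. They are distinct by $(*)$, so we may assume $v_2\succ v_1$. By $(*)$, $Y_{v_1}\subseteq Z_2$. Thus $v_2$ dominates $Y_{v_1}$ inside $T[N^-(v_1)]$, contrary to the induction hypothesis. This proves the claim.

Write $Z=\{y\}$, or $Z=\{y,y'\}$ with $y'\succ y$, and put $R'=\tau(N^-(y))\subseteq R$. Suppose that $w\succ Y$. Then $w\in N^-(y)$.

*Case 1. $Z=\{y\}$.* By the claim, $R'\subseteq Y$. So $w\succ R'$, contrary to Lemma 1(2) in $T[N^-(y)]$.

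*Case 2. $Z=\{y,y'\}$.* Every vertex of $R'\setminus N^+(y')$ other than $y'$ dominates $Z$. By the claim, $R'\setminus N^+(y')\subseteq Y\setminus\{y\}$. The vertex $w$ dominates this set, contrary to the induction hypothesis for $T[N^-(y)]$, $R'$ and $y'$.

This proves (1), and also (2) for $|Y|=2$. Let $|Y|=3$. Choose the partition so that its one-vertex part does not dominate the other part, and define $Z$, $y$ and $R'$ as above.

If $Z=\{y,y'\}$, then no vertex of $R$ dominates $Z$, so $R'\setminus N^+(y')=\{y'\}$. Suppose that $Z=\{y\}$. If $y$ is a source, every pair containing $y$ is unbeaten. Otherwise $R'\subseteq Y\setminus\{y\}$ has one or two vertices, and the source $y'$ of $T[R']$ again satisfies $R'\setminus N^+(y')=\{y'\}$. In both situations, (1) shows that $y'$ is the source of $T[N^-(y)]$. Hence $\{y,y'\}$ is unbeaten. ∎

The second part of the next lemma adapts the broom argument of [10, Lemma 19].

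**Lemma 4.** *Let $R$ be a retentive set of $T$, and let $\{p,q\}$ be an unbeaten pair disjoint from $R$.*

1. *Each of $p,q$ has at least five inneighbors in $R$, and $|R|\ge10$.*
2. *Every $x\in V(T)$ satisfies $|R\setminus N^+(x)|\ge3$.*

*Proof.* The set $R\setminus N^+(p)=N^-_R(p)$ is dominated by $q$, so it has at least five vertices by Lemma 3. The same holds for $N^-_R(q)$, and the two sets are disjoint. This proves (1).

For (2), put $Y=R\setminus N^+(x)$. A source of $T$ would lie in $R$ and dominate both $p$ and $q$. So there is no source, and $|Y|\ge2$ by Lemma 3.

Suppose that $Y=\{y,z\}$ with $y\succ z$. This pair is unbeaten. The set $M=\tau(N^-(y))$ is nonempty and lies in $R\setminus Y$. For $v\in M$, relation $(*)$ gives $Y_v=\{z\}$, so $z$ is the captain of $v$ by Lemma 3. Therefore $\{u,z\}$ is unbeaten for every $u\in M\cup\{y\}$.

Since $z$ does not dominate both $p$ and $q$, we may assume $p\succ z$. Every $u\in M\cup\{y\}$ then dominates $p$, and hence is dominated by $q$. So $q$ lies in $N^-(y)$ and dominates $M$, contrary to Lemma 1(2). ∎

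## 4. Tournaments with Many τ-Retentive Sets

This section concerns the following question: how many minimal retentive sets can a tournament have, and of which sizes?

We color vertices with the colors 1 and 2, and write $X^1,X^2$ for the color classes of a colored set $X$. To *link* $X$ to a disjoint colored set $Y$ is to orient the arcs between them by

$$X^1\succ Y^1,\qquad Y^1\succ X^2,\qquad X^2\succ Y^2,\qquad Y^2\succ X^1 .$$

Each vertex of one set then dominates exactly one color class of the other. This is how the two halves of the tournament in [3] are joined.

A *block* is a colored tournament $Q$ with the following properties.

- Every vertex has indegree at most 7.
- Every vertex $v$ has a tri-captain $t(v)$ that contains at most one vertex of the color of $v$.
- The directed graph with an arc from each $v$ to each member of $t(v)$ is strongly connected.

**Lemma 5.** *There are blocks of sizes 12 and 13.*

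*Proof.* Table 1 describes the 12-vertex tournament of Brandt and Seedig [3]. Give the vertices $1,\dots,6$ color 1 and the others color 2. The first two properties can be read from the table. For the third, each term of

$$1,\,4,\,11,\,8,\,12,\,3,\,6,\,9,\,5,\,2,\,10,\,7,\,1$$

after the first belongs to the tri-captain of the preceding term.

| $v$ | $t(v)$, in cyclic order | other inneighbors of $v$ |
|---|---|---|
| 1 | 4, 12, 8 | 5 (12), 6 (8), 9 (12) |
| 2 | 6, 10, 12 | 1 (10), 7 (10) |
| 3 | 6, 7, 9 | 1 (7), 2 (9), 10 (none) |
| 4 | 2, 11, 7 | 3 (11), 8 (11) |
| 5 | 2, 8, 10 | 3 (8), 4 (10), 11 (none) |
| 6 | 4, 9, 11 | 5 (9), 12 (none) |
| 7 | 1, 11, 5 | 6 (1), 12 (1) |
| 8 | 3, 12, 6 | 2 (3), 7 (3) |
| 9 | 2, 5, 7 | 4 (5), 8 (5) |
| 10 | 4, 6, 7 | 1 (7), 8 (4), 9 (6) |
| 11 | 1, 2, 8 | 3 (8), 9 (1), 10 (2) |
| 12 | 3, 4, 9 | 5 (9), 10 (3), 11 (4) |

*Table 1. A block of size 12. Parentheses show which member of $t(v)$ the inneighbor dominates.*

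For size 13, add a vertex 13 of color 1 that dominates exactly $4,5,8,11,12$, and reverse the arc $3\succ8$. The table changes as follows.

- In row 8, the vertex 13 replaces 3 throughout.
- Rows 3, 4, 5, 11 and 12 gain the entries 8 (9), 13 (11), 13 (8), 13 (8) and 13 (4), respectively.
- The new row 13 is the old row 3 with the additional entry 3 (none).

The first two properties still hold. The displayed cycle survives, $13\in t(8)$ and $6\in t(13)$, so the third holds as well. ∎

The next lemma allows any number of vertices outside the block, with arbitrary arcs among them.

**Lemma 6.** *Let $Q\subseteq V(T)$ induce a block. Suppose that $N^+(u)\cap Q\in\{\emptyset,Q^1,Q^2\}$ for every $u\notin Q$. Then $Q$ is a minimal retentive set of $T$. If, in addition, one of $Q^1,Q^2$ dominates $V(T)\setminus Q$, then $\tau(T)=Q$.*

*Proof.* Let $v\in Q$. An inneighbor of $v$ outside $Q$ dominates, within $Q$, exactly the color class of $v$. It therefore dominates at most one vertex of $t(v)$. So in $T[N^-(v)]$ each vertex of $t(v)$ is the captain of the next, and $t(v)$ is a minimal retentive set there; compare [10, Lemma 7].

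Choose two vertices $p,q\in t(v)$ whose color differs from that of $v$. They form an unbeaten pair of $T[N^-(v)]$. Another minimal retentive set of $T[N^-(v)]$ would avoid $t(v)$, and by Lemma 4(1) it would contain five inneighbors of $p$. These would all lie in $N_Q^-(v)\setminus t(v)$, which has at most four vertices. Hence $\tau(N^-(v))=t(v)$.

It follows that $Q$ is retentive, and it is minimal by strong connectivity. The last statement follows from Lemma 2. ∎

To reach other sizes, we replace vertices by triangles. We need the following form of composition-consistency (compare [6]).

**Lemma 7.** *Let $T'$ arise from $T$ by replacing a vertex $u$ with a directed triangle $\Delta$, each vertex of which inherits the arcs of $u$. For $U\subseteq V(T)$, let $U'$ be $U$ with $u$, if present, replaced by $\Delta$. The minimal retentive sets of $T'$ are exactly the sets $R'$, where $R$ is a minimal retentive set of $T$.*

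*Proof.* We use induction on $|V(T)|$. If $u$ is a source, the only minimal retentive sets of $T$ and $T'$ are $\{u\}$ and $\Delta$, by Lemma 2.

Suppose that $u$ is not a source. The induction hypothesis and Lemma 2 give, respectively,

$$\tau(N^-_{T'}(v))=\tau(N^-_T(v))'\quad(v\in V(T)\setminus\{u\}),\qquad \tau(N^-_{T'}(y))=\tau(N^-_T(u))\quad(y\in\Delta).$$

Thus $R$ is retentive in $T$ if and only if $R'$ is retentive in $T'$.

It remains to show that a minimal retentive set $S$ of $T'$ that contains some $y\in\Delta$ contains all of $\Delta$. The set $S\setminus\{y\}$ is nonempty and not retentive, so $y\in\tau(N^-_{T'}(v))$ for some $v\in S$. By the displayed identities, $\Delta\subseteq\tau(N^-_{T'}(v))\subseteq S$. ∎

**Theorem 1.** *For every $m\ge1$ and all integers $k_1,\dots,k_m\ge12$, there is a tournament of size $k_1+\dots+k_m$ with exactly $m$ minimal retentive sets, of sizes $k_1,\dots,k_m$.*

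*Proof.* Take disjoint blocks $Q_1,\dots,Q_m$, where $|Q_i|\in\{12,13\}$ has the parity of $k_i$. Link $Q_i$ to $Q_j$ for all $i<j$. By Lemma 6, each $Q_i$ is a minimal retentive set. There are no others, since these sets cover all vertices. Now apply Lemma 7 to a vertex of the $i$-th set $(k_i-|Q_i|)/2$ times, for each $i$. ∎

Let $f(n)$ be the largest number of minimal retentive sets in a tournament of size $n$.

**Corollary 1.** *For $n\ge12$, we have $\lfloor n/12\rfloor\le f(n)\le(n+1)/8$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, consider a tournament with $m\ge2$ minimal retentive sets. Yang [10, Sections 3 and 4] proved that none of them has size 1, 2 or 4. Moreover, if one has size 3, 5, 6 or 7, then every other one has size at least 13, 11, 9 or 8, respectively [10, Theorems 4–7]. In all cases $n\ge8m-1$. ∎

## 5. Tournaments with a Vertex of Small Indegree

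Several uniqueness proofs in [4, 10] start from a vertex with few inneighbors. In this section, we determine how many minimal retentive sets such a vertex permits.

**Theorem 2.** *If a tournament has $m\ge2$ minimal retentive sets, then every vertex has indegree at least $3m$.*

*Proof.* Let the sets be $R_1,\dots,R_m$, and let $x$ be a vertex. The sets $Y_i=R_i\setminus N^+(x)$ are disjoint subsets of $N^-(x)\cup\{x\}$. There is no source, so $|Y_i|\ge2$ for all $i$ by Lemma 3.

If $|Y_j|\le3$, then $Y_j$ contains an unbeaten pair, and Lemma 4(2) gives $|Y_i|\ge3$ for all $i\ne j$. Consequently, if one of the sets has size 2, all the others have size at least 4. Therefore

$$\sum_i|Y_i|\ge\min\{3m,\ 2+4(m-1)\}=3m .$$

This proves the theorem if $x$ lies in no $R_i$. Assume now that $x\in R_1$. We must show that the sum is at least $3m+1$.

*Case 1. $|Y_j|\le3$ for some $j\ne1$.* Then $T[N^-(x)]$ has an unbeaten pair inside $R_j$. This pair is disjoint from $\tau(N^-(x))\subseteq Y_1\setminus\{x\}$, so $|Y_1|\ge11$ by Lemma 4(1). At most one $Y_i$ has size 2, and the sum is at least $11+3(m-1)-1$.

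*Case 2. $|Y_1|\ge3$, and $|Y_j|\ge4$ for all $j\ne1$.* The sum is at least $4m-1\ge3m+1$.

*Case 3. $|Y_1|=2$.* Write $Y_1=\{x,u\}$. This pair is unbeaten, so $u$ is the captain of $x$ and dominates every $Y_j$ with $j\ne1$. By Lemma 3, each of these sets has size at least 5. The sum is at least $5m-3\ge3m+1$. ∎

**Theorem 3.** *For every $m\ge2$, there is a tournament of size $27m+1$ with exactly $m$ minimal retentive sets and a vertex of indegree $3m$.*

*Proof.* We first define a colored tournament $F$ of size 27. Take two blocks $G,H$ of size 12 and link $G$ to $H$. Add vertices $q,r$ of color 1 and a vertex $p$ of color 2, with

$$q\succ r,\qquad \{q,r\}\succ p,\qquad p\succ G\cup H,$$
$$q\succ G^2,\qquad G^1\cup H\succ q,\qquad r\succ H^2,\qquad G\cup H^1\succ r .$$

Take $m$ copies of $F$ and link them pairwise. Add a vertex $x$ whose inneighbors are exactly the vertices $p,q,r$ of all copies.

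We show that every copy is retentive. There are then at least $m$ minimal retentive sets, and exactly $m$ by Theorem 2.

Fix a copy $F$ and a vertex $v\in F$. Put $W=N^-(v)$ and $O=W\setminus(F\cup\{x\})$. Within $F$, each vertex of $O$ dominates exactly the color class of $v$. We check that $\tau(W)\subseteq F$.

*Case 1. $v=p$.* Here $W=\{q,r\}\cup O$, and $q$ is the captain of $v$.

*Case 2. $v\in G^1\cup H^1$.* Neither $q$ nor $r$ lies in $W$, and $p$ is the captain of $v$.

*Case 3. $v=q$.* Here $W=H\cup G^1\cup O$. Within $H$, each vertex of $G^1\cup O$ dominates exactly $H^1$. By Lemma 6, $\tau(W)=H$.

*Case 4. $v=r$.* Here $W=G\cup H^1\cup\{q\}\cup O$, and $G$ is retentive in $T[W]$ by Lemma 6. We have $O\succ H^1\cup\{q\}$, $G^2\succ O$ and $G^1\succ H^1\cup\{q\}$. By Lemma 2, $\tau(W)\subseteq G$.

*Case 5. $v\in G^2$.* Put $M=W\cap(G^1\cup H^1)$, so that

$$W=\{p,q,x\}\cup M\cup(W\cap G^2)\cup O .$$

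In $T[W]$, the vertex $q$ is the captain of $p$, the vertex $p$ is the captain of every vertex of $M$, and $N^-_W(q)=M$. Hence $\{p,q\}\cup M$ is retentive in $T[W]$. The vertex $q$ dominates the rest of $W$, so $\tau(W)\subseteq\{p,q\}\cup M$ by Lemma 2.

*Case 6. $v\in H^2$.* Put $M=W\cap H^1$. This set contains at least two vertices of $t(v)$, and

$$W=\{p,r,x\}\cup M\cup G^2\cup(W\cap H^2)\cup O .$$

In $T[W]$, the vertex $r$ is the captain of $p$, and $p$ is the captain of every vertex of $M$. Moreover, $N^-_W(r)=M\cup G^2$ and $M\succ G^2$, so $\tau(N^-_W(r))\subseteq M$. Hence $\{p,r\}\cup M$ is retentive in $T[W]$.

The rest of $W$ consists of $U_1=O\cup\{x\}$ and $U_2=G^2\cup(W\cap H^2)$. Since $U_1\succ U_2$, $r\succ U_1$ and $p\succ U_2$, Lemma 2 gives $\tau(W)\subseteq\{p,r\}\cup M$. ∎

**Corollary 2.** *Schwartz's Conjecture holds in every tournament with a vertex of indegree at most 5. It fails in a tournament of size 55 with a vertex of indegree 6.*

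## 6. Prescribed τ-Retentive Sets

So far, the arcs between different minimal retentive sets have followed one rigid pattern. This section shows that they can contain any pattern. We first record a small device, which Dickey and Terzoglou [4] call a shield.

**Lemma 8.** *Suppose that $a\succ b$, $b\succ M$ and $M\succ a$, where $M\ne\emptyset$, and that $a$ and $b$ both dominate all remaining vertices of $T$. Then $\tau(T)=\{a,b\}\cup\tau(M)$.*

*Proof.* We have $N^-(a)=M$ and $N^-(b)=\{a\}$, and $b$ is the captain of every vertex of $M$. So $\{a,b\}\cup\tau(M)$ is a minimal retentive set. The vertex $b$ dominates its complement, and Lemma 2 applies. ∎

An *extension* of a tournament $T_0$ is a tournament that contains $T_0$ as a subtournament. The next theorem makes τ choose from each of $m$ given sets separately, whatever the arcs between them are.

**Theorem 4.** *Let $M_1,\dots,M_m$ be disjoint nonempty vertex sets of a tournament $T_0$, where $m\ge1$. There is an extension with $50m+1$ new vertices that has exactly $m$ minimal retentive sets, the $i$-th of which consists of $\tau(M_i)$ and 50 new vertices.*

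*Proof.* For each $i$, create a colored set $X_i$ consisting of four blocks $A,B,C,D$ of size 12 and two vertices $a,b$ of color 2. We suppress the index $i$ on these. Put $K=\{a,b\}\cup M_i$. Link $B$ to $D$, and let

$$A\succ B\cup D,\qquad B\cup D\succ C,\qquad C\succ A,$$
$$a\succ b,\qquad b\succ M_i,\qquad M_i\succ a,$$
$$K\succ A\cup B^1,\qquad B^2\cup C\cup D\succ K .$$

The construction is completed as follows.

- The sets $X_1,\dots,X_m$ are linked pairwise.
- For $j\ne i$, we set $X_j^2\succ M_i$ and $M_i\succ X_j^1$.
- Every $X_j$ dominates the vertices of $T_0$ that lie in no $M_i$.
- One further vertex $s$ dominates $V(T_0)$ and every $X_j^2$, and is dominated by every $X_j^1$.

Fix $i$. Within $X_i$, a vertex outside $X_i\cup M_i$ dominates exactly $X_i^1$, exactly $X_i^2$, or nothing. Let $v\in X_i\cup M_i$, and put $W=N^-(v)$ and $O=W\setminus(X_i\cup M_i)$. If $v\in X_i$, the class dominated by each vertex of $O$ is that of $v$. We now examine $\tau(W)$.

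*Case 1. $v\in A$.* Here $W=C\cup K\cup N_A^-(v)\cup O$ and $C\succ K\cup A$. By Lemma 6, $\tau(W)=C$.

*Case 2. $v\in C$.* Here $W=B\cup D\cup N_C^-(v)\cup O$. By Lemma 6, both $B$ and $D$ are minimal retentive sets of $T[W]$. A vertex of $B$ whose color differs from that of $v$ dominates $W\setminus(B\cup D)$. Hence $\tau(W)=B\cup D$.

*Case 3. $v\in B^2\cup D$.* Here $A\subseteq W\subseteq A\cup B\cup D\cup O$. By Lemma 6, $\tau(W)=A$.

*Case 4. $v\in K$.* Here $W=D\cup B^2\cup C\cup N_K^-(v)\cup O$. By Lemma 6, $D$ is a minimal retentive set of $T[W]$. We claim that $\tau(W)=D$. If $v\in\{a,b\}$, this holds because $D^1\succ W\setminus D$.

Let $v\in M_i$, and suppose that $S$ is another minimal retentive set of $T[W]$. If $y\in W$ and $D\succ y$, then $D\subseteq\tau(N_W^-(y))$ by Lemma 6, so $y\notin S$. Thus $S\subseteq B^2\cup O$. The latter set consists of $s$, vertices of color 2, and vertices of $T_0$, so $s$ is its source. Since $S$ is irreducible, either $S=\{s\}$ or $s\succ S$. As $D^1\succ s$, the set $S$ is beaten in $T[W]$ in both cases, a contradiction.

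*Case 5. $v\in B^1$.* Put $E=D^2\cup(W\cap B^2)$, so that

$$W=K\cup A\cup E\cup(W\cap B^1)\cup O .$$

We have $K\succ A$, $A\succ E$ and $E\succ K$. Also $E\cup\{a,b\}\succ O$, since these vertices have color 2. Put $K_0=\{a,b\}\cup\tau(M_i)$.

- For $y\in A$, we have $K\subseteq N_W^-(y)\subseteq K\cup A\cup O$. By Lemma 8, $\tau(N_W^-(y))=K_0$.
- For $y\in K$, we have $E\subseteq N_W^-(y)\subseteq E\cup K\cup O$. By Lemma 2, $\tau(N_W^-(y))=\tau(E)$.
- For $y\in E$, we have $A\subseteq N_W^-(y)\subseteq A\cup B\cup D$. By Lemma 6, $\tau(N_W^-(y))=A$.

Hence $K_0\cup A\cup E$ is retentive in $T[W]$, and each of its retentive subsets contains $K_0$. The vertex $b$ dominates the rest of $W$. By Lemma 2,

$$K_0\subseteq\tau(W)\subseteq K_0\cup A\cup E .$$

The five cases show that $R_i=X_i\cup\tau(M_i)$ is retentive. They also show that every retentive subset of $R_i$ meets $A$. Such a subset therefore contains $C$, then $B\cup D$, and then $A$ and $K_0$. So $R_i$ is minimal.

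The vertices outside $R_1\cup\dots\cup R_m$ are $s$ and some vertices of $T_0$. Lemma 2, with $U_1=\{s\}$, shows that there is no further minimal retentive set. ∎

To obtain all of $M_i$ in place of $\tau(M_i)$, we first enlarge $M_i$. The six-vertex layer in the next proof is the existential layer of [4, Definition 3.3], used here with three arbitrary subsets.

**Lemma 9.** *Every tournament with vertex set $M$ has an extension $T$ with $6\lceil\log_3|M|\rceil$ new vertices such that $M\subseteq\tau(T)$.*

*Proof.* Consider a tournament on a set $W$ with subsets $W_0,W_1,W_2$. A *layer* consists of a directed triangle $\Delta=\{r_0,r_1,r_2\}$ and vertices $a,b,c$, with

$$a\succ b,\quad c\succ\{a,b\},\quad \{a,b\}\succ\Delta,\quad \Delta\succ c,\quad \{b,c\}\succ W,\quad W\succ a,\quad N^-_W(r_k)=W_k .$$

The vertex $c$ is the captain of $a$ and of $b$, and $\tau(N^-(c))=\Delta$. If $W_k\ne\emptyset$, then $\tau(N^-(r_k))=\{a,b\}\cup\tau(W_k)$ by Lemma 8. Otherwise $a$ is the captain of $r_k$.

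Since $c\succ W$, every retentive set of the enlarged tournament meets the layer. It therefore contains $c$, then $\Delta$, and then $\tau(W_0)\cup\tau(W_1)\cup\tau(W_2)$.

Let $\ell=\lceil\log_3|M|\rceil$, and label the vertices of $M$ by distinct words in $\{0,1,2\}^\ell$. Add layers $L_1,\dots,L_\ell$ in turn, each around all earlier vertices. For $L_j$, let $W_k$ consist of the earlier layers and the vertices of $M$ whose $j$-th letter is $k$.

We claim that if the labels in a nonempty set $U\subseteq M$ agree in all positions after the $j$-th, then

$$U\subseteq\tau(U\cup L_1\cup\dots\cup L_j).$$

For $j=0$, the set $U$ is a single vertex. For $j\ge1$, split $U$ according to the $j$-th letter and apply the induction hypothesis to each nonempty part. The property of a layer, with $W=U\cup L_1\cup\dots\cup L_{j-1}$, then gives the claim. Taking $j=\ell$ and $U=M$ proves the lemma. ∎

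For the matching lower bound, we need a form of the known fact that τ selects only uncovered vertices [9].

**Lemma 10.** *Let $R$ be a minimal retentive set of $T$, let $y\in R$, and let $x\succ y$. Then $y\succ w\succ x$ for some $w\in R$.*

*Proof.* We use induction on $|V(T)|$. As $y$ is not a source, $R\setminus\{y\}$ is nonempty. It is not retentive, so $y\in\tau(N^-(v))$ for some $v\in R$. Then $y\succ v$, and so $v\ne x$. If $v\succ x$, take $w=v$. Otherwise $x,y\in N^-(v)$, and $y$ lies in a minimal retentive set of $T[N^-(v)]$ that is contained in $R$. Apply the induction hypothesis to that set. ∎

**Theorem 5.** *Let $M_1,\dots,M_m$ be disjoint nonempty vertex sets of a tournament $T_0$, where $m\ge1$. There is an extension with*

$$50m+1+6\sum_{i=1}^m\lceil\log_3|M_i|\rceil$$

*new vertices that has exactly $m$ minimal retentive sets $R_1,\dots,R_m$, where $R_i\cap V(T_0)=M_i$ for all $i$. If $m\ge2$ and every $T_0[M_i]$ is transitive, then every extension with such minimal retentive sets has at least $\sum_i\max\{1,\log_2|M_i|\}$ new vertices.*

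*Proof.* By Lemma 9, enlarge each $M_i$ with its own new vertices to a set $M_i^*$ with $M_i\subseteq\tau(M_i^*)$. Orient all unspecified arcs arbitrarily, and apply Theorem 4 to $M_1^*,\dots,M_m^*$. This gives the required extension.

For the lower bound, the sets $N_i=R_i\setminus M_i$ are disjoint and consist of new vertices. Let $x\succ y$ be vertices of $M_i$. Lemma 10 gives $w\in R_i$ with $y\succ w\succ x$, and transitivity forces $w\in N_i$. So distinct vertices of $M_i$ dominate distinct subsets of $N_i$, and $|N_i|\ge\log_2|M_i|$. If $|M_i|=1$, then $N_i\neq\emptyset$ as well, because a tournament with $m\ge2$ minimal retentive sets has no source. ∎

## 7. Conclusion

We have measured the failure of Schwartz's Conjecture in three ways.

1. The number of minimal retentive sets can be linear in the size of the tournament, and all sizes from 12 on can be combined freely.
2. For $m\ge2$, the smallest indegree compatible with $m$ minimal retentive sets is exactly $3m$.
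3. The intersections of the minimal retentive sets with a given subtournament can be any disjoint nonempty sets. For two or more sets, the worst-case number of added vertices is determined up to a constant factor.

We have not determined the constant in Corollary 1. A tournament has at most one minimal retentive set of size at most 7 [10], but it can have arbitrarily many of size 12. We conjecture that the change occurs exactly at 12.

**Conjecture 1.** *Every tournament has at most one minimal τ-retentive set of size at most 11.*

Together with Theorem 1, this would give $f(n)=n/12+O(1)$.
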